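# A Cluster of M Subjects Is Worth One Trajectory with Importance Ratio M

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what offline reinforcement learning gains from larger clusters when subjects are randomized independently but their outcomes are arbitrarily dependent. We show that, under the least favorable dependence, a cluster of $M$ subjects is worth one trajectory from the best policy whose cumulative importance ratio is at most $M$. If that policy separates two environments by squared Hellinger distance $D$, then the least favorable clusters are separated by at least $(1-1/e)D$ and at most $D\{3+\frac12\log(1/D)\}$. This holds for every pair of finite environments, every behavior policy and every horizon, and the constants $1-1/e$ and $\frac12$ are optimal. We then determine the minimax regret of policy learning up to absolute constants. In a contextual bandit, enlarging the clusters improves coverage linearly until coverage is perfect. In a Markov decision process, it can bring only a constant-factor gain until $M$ is exponential in the horizon.

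**Key Words:** Reinforcement learning, clustered data, effective sample size, comparison of experiments.

## 1 Introduction

In mobile health trials, subjects often belong to a small number of institutions and share unrecorded circumstances with their colleagues. Hu, Wang, Wu and Shi (2025), motivated by the Intern Health Study (NeCamp et al., 2020), model such data by a *clustered Markov decision process* (MDP). Each subject follows the same MDP, but trajectories within a cluster are dependent. Their regret bound for reinforcement learning (RL) does not improve explicitly with the cluster size $M$. They remark that, without assumptions on the dependence, $M$ does not enter the effective sample size.

This is correct if all subjects can be copies of one another. In a randomized trial they cannot, because the investigator randomizes each subject separately. To illustrate, consider one decision among $K$ treatments, assigned uniformly. A single subject tries a given treatment with probability $1/K$. A cluster of $K$ subjects tries it with probability at least $1-1/e$, however the outcomes are coupled. This raises our question: **what is a cluster of $M$ independently randomized subjects guaranteed to be worth?**

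The difficulty lies in the sequential case. There, the dependence governs both the correlation of the errors and whether subjects spread over the state space or move together. Nevertheless, the answer involves only one subject. It is the information available to an experimenter who may replace the behavior policy $b$ by any policy $\pi$ with
$$\prod_t\frac{\pi(A_t\mid\text{history})}{b(A_t\mid\text{history})}\le M .$$
With binary actions and fair coins, each doubling of the cluster buys control of one more decision.

Our contributions are as follows.

1. **Methodologically**, we show that one cluster yields, with probability at least $1-1/e$, an exact draw from any such policy. The resulting estimators need no model for the dependence.
2. **Theoretically**, we prove that for every pair of environments no method can guarantee more, apart from a logarithmic factor whose sharp constant we identify. We derive nearly matching bounds for estimation and matching bounds for regret.
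3. **For trial design**, we solve an example with common shocks in which the usual concentrability coefficient is bounded, yet exponentially large clusters give only a constant-factor gain.

## 2 Related works

### 2.1 Dependent data and comparison of experiments

Generalized estimating equations (Liang and Zeger, 1986) gain efficiency by modeling the correlation. Hu et al. (2025) bring them into fitted Q-iteration and find the best estimating equation in a class for a *given* joint law. We vary the joint law and allow all procedures. Cocci and Plagborg-Møller (2021) show that, under worst-case correlation, the best way to combine a fixed list of moments is to select among them. Our result has a similar flavor, but the observations are generated sequentially and the selection is over policies.

The closest mathematical work concerns interactive systems. Lanzenberger and Maurer (2020) represent two systems as mixtures of deterministic systems whose total variation distance equals the best adaptive distinguishing advantage. Vadhan and Zhang (2023) prove a version for entire testing trade-off curves; see also Lyu (2022). In our terms, these results concern a cluster so large that it tries every action sequence. The representation in Lemma 3 is a form of the theorem of Vadhan and Zhang, and we reprove it for completeness. The new problem is finite $M$, where only a random part of the system is observed. The logarithm in Theorem 1 is related to the loss of Hellinger distance under binary quantization (Bhatt et al., 2021; Pensia et al., 2024).

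### 2.2 Reinforcement learning

Three lines of work are particularly relevant.

1. ***Shared randomness.*** Lancewicki et al. (2022) bound the online regret of cooperating agents in a tabular MDP when agents at the same state-action pair receive the same outcome. They observe that diversifying actions helps even then. We consider a fixed behavior policy, all forms of dependence, and each pair of environments separately.
2. ***Reusing trajectories.*** Rejection sampling from independent logged episodes appears in Li et al. (2011) and Mandel et al. (2016). Reusing one data set for many policies goes back to Kearns et al. (1999). We show that the acceptance events remain independent within an arbitrarily dependent cluster, and that keeping one accepted episode is nearly optimal in the worst case.
3. ***Offline RL.*** For independent trajectories, regret is governed by ratios of state-action marginals (Rashidinejad et al., 2021). Such ratios avoid the curse of horizon of cumulative importance ratios (Liu et al., 2018). Our regret analysis follows the model-based pessimism of Uehara and Sun (2022) and its variance-based refinement by Wang et al. (2025). Applied to one subject per cluster, these results give no gain from $M$. We identify the exact order of the gain.

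## 3 Clustered Markov Decision Processes

We first describe one subject. Fix a horizon $T$ and finite sets of actions and outcomes. A trajectory is $\tau=(Y_0,A_0,Y_1,\dots,A_{T-1},Y_T)$. An *environment* $P$ specifies the law of each outcome given the past. A *policy* $\pi$ specifies the law of each action given the past. In an MDP, $Y_0=S_0$ and $Y_{t+1}=(R_t,S_{t+1})$, and the law of $Y_{t+1}$ depends only on $(t,S_t,A_t)$.

For a history $u$, let $P(u)$ be the product of the outcome probabilities along $u$, and let $\pi(u)$ be the product of the action probabilities. We call these *weights*. The trajectory law is
$$P^\pi(\tau)=P(\tau)\pi(\tau).$$
Policy weights form a compact convex set, as do environment weights. Mixtures are always taken in this sense.

A **cluster of size $M$ with marginal $P$** is an environment $\Gamma$ whose actions and outcomes are $M$-vectors and which has the following property. Whenever the subjects follow policies $\pi_1,\dots,\pi_M$, each using its own history and independent randomization, the trajectory of subject $j$ has law $P^{\pi_j}$. Thus subjects do not interfere with one another, and nothing else is assumed. We write $\mathcal C_M(P)$ for the set of such clusters.

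Two subclasses matter when $P$ is an MDP.

- In a *Markov cluster*, each subject's next outcome follows the MDP kernel even conditionally on the past of the whole cluster. This is the finite-horizon form of the model of Hu et al. (2025).
- In a *common-shock cluster*, subjects share their initial state, and $Y^{(j)}_{t+1}=F_t(S^{(j)}_t,A^{(j)}_t,e_t)$ with shocks $e_t$ drawn independently over time. These clusters are Markov.

The full class also permits persistent latent variables, provided each subject alone still faces $P$.

The data consist of $n$ independent clusters from $\mathcal C_M(P)$, possibly with different dependence structures. Every subject follows a known behavior policy $b$ with independent randomization. The data of a cluster $\Gamma$ then have law
$$\Gamma^b(\tau_1,\dots,\tau_M)=\Gamma(\tau_1,\dots,\tau_M)\prod_{j}b(\tau_j).$$

For probability vectors, let $h^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2=1-\sum\sqrt{pq}$. Testing $p$ against $q$ takes on the order of $1/h^2(p,q)$ samples. The guaranteed worth of a cluster for distinguishing $P$ from $Q$ is therefore
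$$\mathcal H_M(P,Q)=\min_{\Gamma_P\in\mathcal C_M(P),\ \Gamma_Q\in\mathcal C_M(Q)}h^2(\Gamma_P^b,\Gamma_Q^b).$$
We compare it with the single-subject quantity
$$D_M(P,Q)=\max_{\pi\in\Pi_M}h^2(P^\pi,Q^\pi),\qquad \Pi_M=\{\pi:\ \pi(u)\le Mb(u)\text{ for all histories }u\}.$$

## 4 Learning by Extraction

We present three procedures. The first is the basis of the other two. Put $\kappa_M=1-(1-1/M)^M\ge1-1/e$.

**Algorithm I (Extraction).** Given $\pi\in\Pi_M$ and one cluster, flag each subject $j$ independently with probability $\pi(\tau_j)/\{Mb(\tau_j)\}$. Return the flagged trajectory with the smallest index, or report failure if none is flagged.

**Algorithm II (Weighted estimating equations).** Let $\psi(\tau;\beta)$ be an estimating function for one trajectory, such as a sum of features times temporal difference errors. Given $\pi\in\Pi_M$, set to zero the sum over clusters of
$$\Psi(\beta)=\frac1M\sum_{j=1}^M\frac{\pi(\tau_j)}{b(\tau_j)}\,\psi(\tau_j;\beta).$$

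**Proposition 1.** *For every $\Gamma\in\mathcal C_M(P)$ and $\pi\in\Pi_M$:*

1. ***Exactness:*** *Algorithm I succeeds with probability $\kappa_M$. Given success, its output has law $P^\pi$.*
2. ***Variance:*** *$\mathbb E\Psi=\mathbb E_{P^\pi}\psi$ and $\mathbb E\Psi\Psi^\top\preceq(2-1/M)\,\mathbb E_{P^\pi}\psi\psi^\top$.*

Consequently, the sandwich covariance of Algorithm II is at most twice that obtained from $n$ independent trajectories under $\pi$, although the weights can be as large as $M$. In Algorithm I, the policy may be chosen from earlier clusters. Any online algorithm that plays policies in $\Pi_M$ can thus be run on the offline data. If $b$ is uniform on an action set $\mathcal A$ and $M\ge|\mathcal A|^T$, this covers every online algorithm.

**Algorithm III (Pessimism with pairwise extraction).** Let $\mathcal P$ be a finite class of environments, let $\alpha\in(0,1)$, and put $L=\log(|\mathcal P|/\alpha)$. Let $J_P(\pi)$ denote the expected total reward.

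1. For each pair $\{Q,Q'\}\subset\mathcal P$, run Algorithm I on all $n$ clusters with a policy attaining $D_M(Q,Q')$.
2. Let $\widehat{\mathcal P}$ consist of those $Q$ such that, for every $Q'\ne Q$, the trajectories extracted for $\{Q,Q'\}$ satisfy $\prod Q(\tau)\ge e^{-2L}\prod Q'(\tau)$.
3. To estimate a parameter $\beta(P)$, return $\widehat\beta=\beta(Q)$ for any $Q\in\widehat{\mathcal P}$. To learn a policy, return a deterministic Markov policy $\widehat\pi$ maximizing $\min_{Q\in\widehat{\mathcal P}}J_Q(\pi)$.

The output is arbitrary if $\widehat{\mathcal P}$ is empty. Step 2 is a tournament in the style of Birgé (2006), in which each comparison reads the same clusters through its own policy.

## 5 Statistical Properties

We first characterize the information in one cluster, and then turn to estimation and regret. Theorem 1 needs only the setting of Section 3. The other results use the following conditions.

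- **Assumption 1 (Realizability).** The true environment belongs to the finite class $\mathcal P$.
- **Assumption 2 (Bounded returns).** Every member of $\mathcal P$ is an MDP with $R_t\in[0,r_t]$, where $\sum_tr_t\le1$. This includes normalized discounted returns and terminal rewards.

| | Independent subjects | Least favorable dependence |
|---|---|---|
| Information per cluster | $\min(1,MD_1)$ | $D_M$, up to a logarithm |
| Minimax regret | $\sqrt{C_1\log\lvert\mathcal P\rvert/(nM)}$ | $\sqrt{C_M\log\lvert\mathcal P\rvert/n}$ |

*Table 1: Orders of magnitude. The coefficient $C_M$ is defined in (2).*

### 5.1 Information in one cluster

Let $\Phi(\delta)=\delta\{3+\frac12\log(1/\delta)\}$, with $\Phi(0)=0$.

**Theorem 1.**

1. ***Equivalence:*** *For all environments $P,Q$, every behavior policy and every $M\ge1$,*
$$\kappa_M\,D_M(P,Q)\ \le\ \mathcal H_M(P,Q)\ \le\ \Phi\big(D_M(P,Q)\big).\tag{1}$$
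2. ***Sharpness:*** *For every $M$ and $\delta\in(0,1]$, there is an example with $D_M=\delta$ and $\mathcal H_M=\kappa_M\delta$. There is also a sequence of examples with $D_M\to0$ and $\mathcal H_M/\{D_M\log(1/D_M)\}\to\frac12$.*

The constants do not involve the horizon, the numbers of states and actions, or the behavior policy. For a smooth parametric model with positive probabilities,
$$D_M(P_\beta,P_{\beta+v})=\tfrac18\max_{\pi\in\Pi_M}v^\top I(\pi)v+o(\|v\|^2),$$
where $I(\pi)$ is the Fisher information of one trajectory. In the worst case, then, a larger cluster enlarges the set of available designs, while the number of replicates stays at $n$.

The main work is the upper bound in (1). Independent subjects give only the bound $MD_1$. Letting all subjects share one random deterministic environment gives a bound involving the maximum over *all* policies. Our construction interpolates between the two: subjects share an environment up to a random history and then continue independently. A minimax argument chooses where they separate, so that the two parts together cost at most $D_M$ before the logarithm.

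The upper bound in (1) uses the full class $\mathcal C_M(P)$. For contextual bandits ($T=1$), the clusters we construct are Markov. For longer horizons, restricting to Markov clusters can raise the guaranteed information for particular pairs, as Appendix B.2 shows. It does not change the minimax regret, because the lower bound of Theorem 3 uses only common shocks.

### 5.2 Estimation error

Let $\beta(P)$ take values in a normed space. Examples are the value of a policy and the coefficient vector of a linear optimal Q-function. Following Donoho and Liu (1991), define the modulus
$$\omega_M(\delta)=\max\{\|\beta(P)-\beta(Q)\|:\ P,Q\in\mathcal P,\ D_M(P,Q)\le\delta\}.$$

**Theorem 2.** *Suppose Assumption 1 holds.*

1. ***Robustness:*** *Under any intra-cluster dependence, Algorithm III satisfies $\|\widehat\beta-\beta(P)\|\le\omega_M(4L/n)$ with probability at least $1-\alpha$.*
2. ***Optimality:*** *For every estimator, there are $P\in\mathcal P$ and $\Gamma\in\mathcal C_M(P)$ such that, with probability at least $1/4$,*
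$$\|\widehat\beta-\beta(P)\|\ge\frac12\,\omega_M\Big(\frac1{40\,n\log(en)}\Big).$$

For every finite model class and every parameter, $D_M$ thus determines the required number of clusters up to the factors $L$ and $\log n$.

### 5.3 Regret analysis

Let $d_t^\pi(s,a)$ be the probability of $(S_t,A_t)=(s,a)$ under $P^\pi$. Fix an optimal deterministic Markov policy $\pi^*$ and define, with $0/0=0$,
$$C_M=\min_{\pi\in\Pi_M}\ \max_{t,s,a}\frac{d_t^{\pi^*}(s,a)}{d_t^{\pi}(s,a)}.\tag{2}$$
Here $C_1$ is the usual single-policy concentrability coefficient.

**Theorem 3.**

1. ***Robustness:*** *Suppose Assumptions 1 and 2 hold. Under any intra-cluster dependence, with probability at least $1-\alpha$, Algorithm III satisfies*
$$J_P(\pi^*)-J_P(\widehat\pi)\le26\sqrt{\frac{C_ML}{n}}+\frac{16\,T\,C_ML}{n}.$$
2. ***Optimality:*** *Let $M,d,n\ge1$ be integers, $C\ge2$ and $T\ge1+\log_2(MC)$. There is a class of $2^d$ MDPs with two actions and uniform $b$, satisfying Assumption 2 and $C/2\le C_M\le C$, with the following property. Under common-shock clusters, every algorithm has, on some member of the class, regret at least*
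$$\frac1{64}\min\Big\{1,\sqrt{\frac{Cd}{n}}\Big\}$$
*with probability at least $1/7$.*

With $\alpha=1/8$, the two parts match up to absolute constants once $n\ge T^2C_ML$. The algorithm needs to know neither $C_M$ nor the policy attaining it. It enumerates $\mathcal P$, and we make no claim of computational efficiency.

To interpret $C_M$, let $W^*=\max_\tau\pi^*(\tau)/b(\tau)$ be the cumulative importance ratio. Then
$$\max\{1,C_1/M\}\ \le\ C_M\ \le\ \min\big\{C_1,\ \max(1,W^*/M)\big\}.\tag{3}$$
In a contextual bandit whose contexts all have positive probability, $W^*=C_1$, so $C_M=\max(1,C_1/M)$. In an MDP, $W^*$ can be exponentially larger than $C_1$. The next section shows that this gap has real consequences.

## 6 A Worked Example

We consider a model of disengagement with $T=k+1$ days, actions $\{0,1\}$ and fair-coin randomization. A subject has a fixed type $i$, uniform on $\{1,\dots,d\}$, and an observed patience level $X_t$. The initial patience is independent of the type, with $\mathbb P(X_0\ge x)=\eta^x$ for $x=0,\dots,k$ and $X_0\le k$. Here $\eta\in[0,1]$.

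- On days $0,\dots,k-1$ there is no reward. Action 1 leaves patience unchanged. Action 0 lowers it by one, except that at level $k$ it does so only with probability $1-\eta$. A subject who falls below zero drops out permanently.
- On day $k$, a dropout earns 0. Any other subject earns $1/2$ from action 0 and a Bernoulli$(1/2+\varepsilon v_i)$ reward from action 1. The vector $v\in\{-1,1\}^d$ is unknown.

The members of a cluster share the type, the initial patience, the daily coin used at level $k$, and the final Bernoulli variable. This is a common-shock cluster. We take $\pi^*$ to play action 1 before day $k$ and the better action on day $k$. Let $F$ be the Binomial$(k,1/2)$ distribution function, and put
$$g_M=\mathbb E\min\{1,MF(X_0)\}.$$

**Proposition 2.**

1. *$1/g_M\le C_M\le2/g_M$.*
2. *If $\varepsilon=\min\{1/2,\sqrt{d/(32ng_M)}\}$, then every algorithm has, for some $v$, regret at least $\varepsilon/8$ with probability at least $1/7$.*
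3. *If $C>1$, $\eta=C^{-2/k}$ and $2\le M\le\exp\{k/(2\log^2C)\}$, then $1/C\le g_1\le g_M\le e/C$.*

In the setting of part 3, $C_1\le2C$. With independent subjects and large $n$, the regret would be at most of order $\sqrt{Cd/(nM)}$. With common shocks it remains of order $\sqrt{Cd/n}$, even for clusters that are exponentially large in the horizon. The curse of horizon therefore returns in the value of cluster size.

Table 2 evaluates the formula for a two-week study. The ratio $g_M/g_1$ is, within a factor of two, the gain $C_1/C_M$.

| $M$ | 1 | 10 | 50 | 1,000 | 16,384 |
|---|---|---|---|---|---|
| $1/g_M$ | 56.1 | 11.4 | 5.6 | 2.0 | 1.0 |
| $g_M/g_1$ | 1.0 | 4.9 | 10.0 | 28.6 | 56.1 |

*Table 2: The example with $k=14$ and $\eta=1/2$.*

## A Proofs

### A.1 Preliminaries

A *node* is a history $x=(y_0,a_0,\dots,y_{t-1},a_{t-1})$ with $0\le t\le T$, at which an outcome is about to be drawn. The root is $\emptyset$. We write $x\preceq x'$ if $x$ is a prefix of $x'$. Weights equal 1 at the root and are characterized by
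$$\sum_yP(xy)=P(x),\quad P(xya)=P(xy),\qquad \pi(xy)=\pi(x),\quad\sum_a\pi(xya)=\pi(x).$$
Conditional laws at histories of weight zero are fixed arbitrarily.

For finite measures, let $E_\theta(p,q)=\sum(p-\theta q)_+$. Both $E_\theta$ and $h^2$ are nonincreasing under Markov kernels. We also use the standard bounds $\mathrm{TV}\le\sqrt{2h^2}$ and $h^2(p^{\otimes n},q^{\otimes n})\le nh^2(p,q)$. Termwise integration gives the classical identity
$$h^2(p,q)=\frac14\int_1^\infty\{E_\theta(p,q)+E_\theta(q,p)\}\,\theta^{-3/2}\,d\theta.\tag{4}$$

**Blackwell's theorem for two hypotheses** (Blackwell, 1953). *Let $(p,q)$ and $(p',q')$ be pairs of measures on finite sets. Suppose $p,p'$ have equal mass, $q,q'$ have equal mass, and $E_\theta(p,q)\ge E_\theta(p',q')$ for all $\theta\ge0$. Then some Markov kernel maps $p$ to $p'$ and $q$ to $q'$.*

The usual statement is for probability measures. This form follows by normalization, and it is trivial if a mass is zero.

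For environments $P,Q$, define
$$c(x)=\sqrt{P(x)Q(x)}-\sum_y\sqrt{P(xy)Q(xy)}=\sqrt{P(x)Q(x)}\;h_x^2,$$
where $h_x^2=h^2(P(\cdot\mid x),Q(\cdot\mid x))$. Multiplying by $\pi(x)$ and summing over nodes gives a telescoping sum, so
$$h^2(P^\pi,Q^\pi)=\sum_x\pi(x)c(x).\tag{5}$$

**Lemma 1.** *Let $w$ be a function on nodes with $0\le w\le Mb$, $w(\emptyset)\le1$ and $\sum_aw(xya)\le w(x)$ for all $x,y$. Then $w\le\pi$ for some $\pi\in\Pi_M$.*

*Proof.* Set $\pi(\emptyset)=1$ and proceed away from the root. If $w(x)\le\pi(x)\le Mb(x)$, then
$$\sum_aw(xya)\le\pi(x)\le\sum_aMb(xya).$$
We can therefore choose values $\pi(xya)\in[w(xya),Mb(xya)]$ that sum over $a$ to $\pi(x)$. ∎

Applying Lemma 1 to $w=\min(1,M/W^*)\pi^*$ gives $C_M\le\max(1,W^*/M)$. The other inequalities in (3) follow from $b\in\Pi_M$ and from $d_t^\pi\le Md_t^b$ for $\pi\in\Pi_M$.

### A.2 Proof of Proposition 1

The case $M=1$ is trivial. For $M\ge2$, the weights $\pi'=(Mb-\pi)/(M-1)$ define a policy. Let $B$ be the set of flagged subjects. The joint probability of the data and $B$ is
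$$\Big(\frac1M\Big)^{|B|}\Big(1-\frac1M\Big)^{M-|B|}\ \Gamma(\tau_1,\dots,\tau_M)\prod_{j\in B}\pi(\tau_j)\prod_{j\notin B}\pi'(\tau_j).$$
The expression from $\Gamma$ onward is the law of the cluster when the members of $B$ follow $\pi$ and the others follow $\pi'$. Hence the flags are independent Bernoulli$(1/M)$ variables. Given $B$, each flagged trajectory has law $P^\pi$ by the definition of $\mathcal C_M(P)$. This proves part 1.

For part 2, note that $\Psi=\mathbb E[\sum_{j\in B}\psi(\tau_j)\mid\text{data}]$ and $\mathbb E|B|=1$, which gives the mean. For any vector $v$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E(v^\top\Psi)^2\le\mathbb E\Big[|B|\sum_{j\in B}\{v^\top\psi(\tau_j)\}^2\Big]=\mathbb E|B|^2\cdot\mathbb E_{P^\pi}(v^\top\psi)^2.$$
Finally, $\mathbb E|B|^2=2-1/M$. ∎

### A.3 Proof of Theorem 1

**Proof of the lower bound.** By Proposition 1, the outputs of Algorithm I under any $\Gamma_P$ and $\Gamma_Q$ are at squared Hellinger distance $\kappa_Mh^2(P^\pi,Q^\pi)$. Apply data processing and maximize over $\pi\in\Pi_M$.

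The upper bound needs two lemmas. The first determines where the subjects separate.

**Lemma 2.** *There is a function $\lambda$ from nodes to $[0,1]$, nonincreasing along paths and with $\lambda(\emptyset)=1$, such that $\delta_1+\delta_2\le D_M(P,Q)$, where*
$$\delta_1=\max_{\text{all }\pi}\sum_x\pi(x)\lambda(x)c(x),\qquad\delta_2=M\sum_xb(x)\{1-\lambda(x)\}c(x).$$

*Proof.* Let $K$ range over the sets of nodes that contain the root and are closed under taking prefixes. Put
$$G(\pi,K)=\sum_{x\in K}\pi(x)c(x)+M\sum_{x\notin K}b(x)c(x).$$
Fix any policy $\pi$, and let
$$K_\pi=\{x:\ \pi(x')\le Mb(x')\text{ for all }x'\preceq x\}.$$
Set $w=\pi$ on $K_\pi$ and $w=Mb$ elsewhere.

If $x\in K_\pi$, then $w(xya)=\min\{\pi(xya),Mb(xya)\}$, so $\sum_aw(xya)\le w(x)$. If $x\notin K_\pi$, then $\sum_aw(xya)=Mb(x)=w(x)$. By Lemma 1, $w$ is dominated by a policy in $\Pi_M$. By (5),
$$G(\pi,K_\pi)=\sum_xw(x)c(x)\le D_M.$$

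The function $G$ is affine in the weights of $\pi$, and there are finitely many sets $K$. The minimax theorem gives a random $K$ with $\max_\pi\mathbb E\,G(\pi,K)\le D_M$. Take $\lambda(x)=\mathbb P(x\in K)$. ∎

A *tree* $\xi$ is a deterministic environment, so its weights are 0 or 1.

**Lemma 3.** *Let $P,Q$ be environments and let $\delta=\max_{\text{all }\pi}h^2(P^\pi,Q^\pi)$. There are laws $\mu,\nu$ on trees with*
$$\sum_\xi\mu(\xi)\xi=P,\qquad\sum_\xi\nu(\xi)\xi=Q,\qquad h^2(\mu,\nu)\le\Phi(\delta).$$

*Proof.* **Representation.** Define functions of $\theta\ge0$ by backward recursion:
$$V_\tau=(P(\tau)-\theta Q(\tau))_+,\qquad V_x=\sum_yV_{xy},\qquad V_{xy}=\max_aV_{xya},$$
where the last rule applies when $xy$ is not a complete trajectory. By dynamic programming, $V_\emptyset(\theta)=\max_\pi E_\theta(P^\pi,Q^\pi)$.

For each history $u$, the function $V_u$ is nonnegative, nonincreasing, convex and piecewise linear. It satisfies $V_u(0)=P(u)$ and $V_u(\theta)\ge P(u)-\theta Q(u)$. Hence
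$$V_u(\theta)=v+\sum_im_i(\theta_i-\theta)_+,\qquad v,m_i\ge0,\quad\theta_i>0,\quad\sum_im_i\le Q(u).$$
Let $(p_u,q_u)$ be the pair of measures whose atoms have masses $(m_i\theta_i,m_i)$, $(v,0)$ and $(0,Q(u)-\sum_im_i)$. Its total masses are $P(u)$ and $Q(u)$, and $E_\theta(p_u,q_u)=V_u(\theta)$.

We prove the following claim by backward induction on $u$.

> If $(p,q)$ has masses $P(u),Q(u)$ and $E_\theta(p,q)\ge V_u(\theta)$ for all $\theta$, then there is a kernel into trees rooted at $u$ with this property: for every $\tau\succeq u$, the trees containing $\tau$ receive mass $P(\tau)$ from $p$ and mass $Q(\tau)$ from $q$.

The claim is trivial for complete trajectories. At an incomplete history $u=xy$, the pair $(p,q)$ satisfies the hypothesis at every $xya$. Apply the kernels for the different actions conditionally independently and join the resulting subtrees.

At a node $u=x$, the disjoint union over $y$ of the pairs $(p_{xy},q_{xy})$ has masses $P(x),Q(x)$ and has $E_\theta=V_x(\theta)$. By Blackwell's theorem, it is the image of $(p,q)$ under a kernel. Let the component $y$ be the outcome of the tree at $x$, and apply the claim at $xy$ to $(p_{xy},q_{xy})$. This completes the induction.

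Applying the claim to $(p_\emptyset,q_\emptyset)$ gives laws $\mu,\nu$ with the required means. By data processing,
$$E_\theta(\mu,\nu)\le\max_\pi E_\theta(P^\pi,Q^\pi)\quad\text{for all }\theta\ge0.$$
For probability measures, $E_\theta(q,p)=1-\theta+\theta E_{1/\theta}(p,q)$. So the same bound holds with the arguments reversed on both sides.

**Hellinger bound.** If $\delta=0$, then $E_1(\mu,\nu)=0$ and we are done. Otherwise, let $\theta>1$. For scalars $p,q\ge0$,
$$\theta(\sqrt p-\sqrt q)^2-(\theta-1)(p-\theta q)=(\sqrt p-\theta\sqrt q)^2\ge0.$$
Together with $E_\theta\le\mathrm{TV}$, this shows that $E_\theta(\mu,\nu)$ and $E_\theta(\nu,\mu)$ are both at most $\min\{\sqrt{2\delta},\,2\delta\theta/(\theta-1)\}$. Split the integral in (4) at $\theta=s^2$, where $s=1+\sqrt{\delta/2}$. This gives
$$h^2(\mu,\nu)\le\sqrt{2\delta}\Big(1-\frac1s\Big)+\delta\log\frac{s+1}{s-1}\le\delta+\delta\log\big(1+\sqrt{8/\delta}\big)\le\Phi(\delta).\qquad∎$$

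**Proof of the upper bound.** Take $\lambda,\delta_1,\delta_2$ from Lemma 2. Write $x^-$ for the node preceding $x$, with the convention $\lambda(\emptyset^-)=1$.

*Step 1: stopped environments.* Add an outcome $\partial$. At a node $x$ not containing $\partial$, let $\widetilde P$ emit $\partial$ with probability $1-\lambda(x)/\lambda(x^-)$, where $0/0=0$. Otherwise it draws from $P(\cdot\mid x)$. After the first $\partial$, it emits only $\partial$. For such $x$ and $y\ne\partial$,
$$\widetilde P(xy)=\lambda(x)P(xy),\qquad\widetilde P(x\partial)=\{\lambda(x^-)-\lambda(x)\}P(x).\tag{6}$$
Define $\widetilde Q$ in the same way. For the pair $(\widetilde P,\widetilde Q)$, the coefficient in (5) is $\lambda(x)c(x)$ at nodes without $\partial$, and zero at the others. Thus $\max_\pi h^2(\widetilde P^\pi,\widetilde Q^\pi)=\delta_1$. Lemma 3 gives laws $\mu,\nu$ on trees with means $\widetilde P,\widetilde Q$ and $h^2(\mu,\nu)\le\Phi(\delta_1)$.

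*Step 2: the clusters.* For a tree $\xi$, let $P_\xi$ be the environment that follows $\xi$ until $\xi$ would emit $\partial$, and uses the kernels of $P$ from that node onward. Write $P(u\mid x)$ for the product of the kernels of $P$ from $x$ to $u$. Then
$$P_\xi(\tau)=\xi(\tau)+\sum_{x\preceq\tau}\xi(x\partial)\,P(\tau\mid x).$$
Average over $\mu$ and use (6). The sum telescopes, giving $\sum_\xi\mu(\xi)P_\xi=P$.

Let $\Gamma_P$ draw one tree $\xi\sim\mu$ and then give the subjects independent copies of $P_\xi$. Under any policies, subject $j$ has law $\sum_\xi\mu(\xi)P_\xi^{\pi_j}=P^{\pi_j}$. Hence $\Gamma_P\in\mathcal C_M(P)$. Define $Q_\xi$ and $\Gamma_Q\in\mathcal C_M(Q)$ likewise, using $\nu$.

*Step 3: their distance.* Revealing $\xi$ cannot decrease the distance, so
$$\begin{aligned}h^2(\Gamma_P^b,\Gamma_Q^b)&\le1-\sum_\xi\sqrt{\mu(\xi)\nu(\xi)}\,\{1-h^2(P_\xi^b,Q_\xi^b)\}^M\\&\le h^2(\mu,\nu)+M\sum_\xi\sqrt{\mu(\xi)\nu(\xi)}\;h^2(P_\xi^b,Q_\xi^b).\end{aligned}\tag{7}$$
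The environments $P_\xi$ and $Q_\xi$ agree until $\xi$ stops. By (5),
$$h^2(P_\xi^b,Q_\xi^b)=\sum_{x'}b(x')\,h_{x'}^2\sum_{x\preceq x'}\xi(x\partial)\sqrt{P(x'\mid x)Q(x'\mid x)}.$$
By the Cauchy–Schwarz inequality and (6),
$$\sum_\xi\sqrt{\mu(\xi)\nu(\xi)}\;\xi(x\partial)\le\sqrt{\widetilde P(x\partial)\widetilde Q(x\partial)}=\{\lambda(x^-)-\lambda(x)\}\sqrt{P(x)Q(x)}.$$
The last term in (7) is therefore at most
$$M\sum_{x'}b(x')c(x')\sum_{x\preceq x'}\{\lambda(x^-)-\lambda(x)\}=\delta_2.$$
Since $\Phi'\ge1$ on $(0,1]$, we conclude that
$$\mathcal H_M\le\Phi(\delta_1)+\delta_2\le\Phi(\delta_1+\delta_2)\le\Phi(D_M).$$

Because $\lambda(\emptyset)=1$, all subjects share $Y_0$. When $T=1$, the past of the cluster reveals nothing else about $\xi$, so these clusters are Markov.

**Proof of sharpness.** Both examples have $T=1$, a constant $Y_0$ and uniform $b$.

For the first, take $M$ actions. Under action 1, the outcome laws for $P$ and $Q$ are at squared Hellinger distance $\delta$. All other actions give a constant outcome. Then $D_M=\delta$. If all subjects taking action 1 receive the same outcome, the two clusters are at squared distance $\kappa_M\delta$.

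For the second, index the actions by a finite set $\mathcal A$ of pairs $(p_a,q_a)$ of Bernoulli laws with $h^2(p_a,q_a)\le\delta$. Take $\mathcal A$ closed under swapping. Action $a$ has outcome law $p_a$ under $P$ and $q_a$ under $Q$, so $D_M\le\delta$.

In any cluster, some subject takes action $a$ with probability $\kappa'=1-(1-1/|\mathcal A|)^M$. The first such subject has outcome law $p_a$ or $q_a$, by the definition of a cluster applied to constant policies. Data processing gives $E_\theta(\Gamma_P^b,\Gamma_Q^b)\ge\kappa'E_\theta(p_a,q_a)$ for $\theta\ge1$, and likewise in the reverse order. By (4),
$$\mathcal H_M\ge\frac{\kappa'}2\int_1^\infty\max_aE_\theta(p_a,q_a)\,\theta^{-3/2}\,d\theta.$$
Let $\mathcal A$ increase to a dense set of admissible pairs, and for each $\mathcal A$ take $M$ large. By monotone convergence, the right side approaches
$$I_\delta=\frac12\int_1^\infty\bar E(\theta)\,\theta^{-3/2}\,d\theta,$$
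where $\bar E(\theta)$ is the supremum of $E_\theta$ over all admissible pairs.

Fix $\zeta\in(0,1/2)$. For $\theta=1+t$ with $\delta^{1/2-\zeta}\le t\le\zeta$, take success probabilities $q=2(1-\zeta)\delta/t^2$ and $p=\theta^2q$. For small $\delta$, both are below $3/4$. Also $p-q\le6\delta/t$. The squared Hellinger distance is then at most
$$(1-\zeta)\delta+\tfrac12(p-q)^2\le(1-\zeta)\delta+18\delta^{1+2\zeta}\le\delta.$$
Hence $\bar E(\theta)\ge p-\theta q=2(1-\zeta)\delta\theta/t$, and
$$I_\delta\ge\frac{1-\zeta}{\sqrt{1+\zeta}}\;\delta\log\big(\zeta\,\delta^{\zeta-1/2}\big).$$
Letting $\delta\to0$ and then $\zeta\to0$ gives examples with $\mathcal H_M\ge(\frac12-o(1))\,\delta\log(1/\delta)$. For small $\delta$, we have $\delta\log(1/\delta)\ge D_M\log(1/D_M)$. Together with (1), this proves the stated limit. ∎

### A.4 Proof of Theorem 2

**Proof of robustness.** Let $P$ be the truth. For $Q\ne P$, let $\Lambda_Q=\prod\sqrt{Q(\tau)/P(\tau)}$, where the product is over the trajectories extracted for $\{P,Q\}$. By Proposition 1 and the independence of clusters,
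$$\mathbb E\Lambda_Q=\{1-\kappa_MD_M(P,Q)\}^n.$$
By Markov's inequality and a union bound, with probability at least $1-\alpha$,
$$\Lambda_Q\le\exp\{L-n\kappa_MD_M(P,Q)\}\quad\text{for all }Q\ne P.$$
On this event $P$ is retained, because $\Lambda_Q\le e^L$ for all $Q$. Any other retained $Q$ has $\Lambda_Q\ge e^{-L}$. Since $\kappa_M\ge1/2$,
$$P\in\widehat{\mathcal P}\qquad\text{and}\qquad D_M(P,Q)\le4L/n\ \text{ for all }Q\in\widehat{\mathcal P}.\tag{8}$$
Part 1 follows.

**Proof of optimality.** Put $\ell=\log(en)$ and $\delta_n=1/(40n\ell)$. Then $\log(1/\delta_n)\le\log40+2(\ell-1)$, so $\Phi(\delta_n)\le5\ell\delta_n=1/(8n)$.

Take $P,Q$ attaining $\omega_M(\delta_n)$, together with the clusters from Theorem 1. The two laws of the $n$ clusters are at total variation distance at most $1/2$. No estimate is at distance less than $\omega_M(\delta_n)/2$ from both $\beta(P)$ and $\beta(Q)$. The two error probabilities therefore sum to at least $1/2$. ∎

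### A.5 Proof of Theorem 3

**Lemma 4.** *Let $P,Q$ satisfy Assumption 2. Let $\pi^*$ and $C=C_M<\infty$ refer to $P$, and let $D=D_M(P,Q)$. Then*
$$|J_P(\pi^*)-J_Q(\pi^*)|\le8\sqrt{CD}+(4T+40)\,CD.$$

*Proof.* A *cell* $z$ is a triple $(t,s,a)$ or the root. Let $P_z,Q_z$ be the laws of the next outcome, and let $h_z^2=h^2(P_z,Q_z)$. Let $d^*(z)$ be the probability of visiting $z$ under $P^{\pi^*}$.

Let $V_t$ be the value function of $\pi^*$ under $Q$, with $V_T=0$. Put $f_z(r,s')=r+V_{t+1}(s')$, and put $f_z=V_0$ at the root. These functions take values in $[0,1]$. Define
$$\Delta_z=\mathbb E_{P_z}f_z-\mathbb E_{Q_z}f_z,\qquad\sigma_z^2=\mathrm{Var}_{P_z}f_z,\qquad G=\sum_zd^*(z)|\Delta_z|.$$

*Total variance.* Under $P^{\pi^*}$, set $U_{-1}=J_Q(\pi^*)$ and $U_t=R_0+\dots+R_{t-1}+V_t(S_t)$. This process stays in $[0,1]$. Its increment at a cell $z$ has conditional mean $\Delta_z$ and conditional variance $\sigma_z^2$. Summing the means gives $|J_P(\pi^*)-J_Q(\pi^*)|\le G$. The increment of $U^2$ has conditional mean at least $\sigma_z^2-2|\Delta_z|$, so
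$$\sum_zd^*(z)\sigma_z^2\le1+2G.\tag{9}$$

*One cell.* Center $f_z$ at its mean under $P_z$, and write $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. The Cauchy–Schwarz inequality gives
$$|\Delta_z|\le2\sqrt2\,\sigma_zh_z+2h_z^2.\tag{10}$$

*Coverage.* Let $\pi\in\Pi_M$ attain (2). Summing over the nodes that end in the cell $z$, define
$$m(z)=\sum\pi(x)\sqrt{P(x)Q(x)},\qquad e(z)=\sum\pi(x)\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2.$$
Then $d^*\le Cd^\pi\le C(2m+e)$. By (5), $\sum_zm(z)h_z^2\le D$. By data processing, the values of $e$ at any one time sum to at most $2D$. Since $e$ vanishes at the root, $\sum_ze(z)\le2TD$.

Now use $d^*\le\min(d^*,2Cm)+Ce$. Apply (10), the Cauchy–Schwarz inequality and (9) to the first part, and $|\Delta_z|\le1$ to the second. This yields
$$G\le4\sqrt{(1+2G)CD}+4CD+2TCD\le4\sqrt{CD}+\frac G2+(2T+20)CD.$$
Rearranging proves the lemma. ∎

**Proof of robustness.** On the event (8),
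$$J_P(\widehat\pi)\ge\min_{Q\in\widehat{\mathcal P}}J_Q(\widehat\pi)\ge\min_{Q\in\widehat{\mathcal P}}J_Q(\pi^*).$$
With $u=C_ML/n$, Lemma 4 bounds the regret by $16\sqrt u+16Tu+160u$. If $u\le1/256$, then $160u\le10\sqrt u$, which gives the claim. Otherwise the claimed bound exceeds 1 and holds trivially.

**Proof of optimality.** Use the example of Section 6 with $k=T-1$. The quantity $g_M$ is continuous in $\eta$. It equals $M2^{-k}\le1/C$ at $\eta=0$, and it equals 1 at $\eta=1$. Choose $\eta$ with $g_M=2/C$. Proposition 2 then gives $C/2\le C_M\le C$ and the regret bound
$$\frac\varepsilon8\ge\frac1{64}\min\{1,\sqrt{Cd/n}\}.\qquad∎$$

## B Additional Details on the Examples

### B.1 Proof of Proposition 2

Let $W_t$ count the zeros among the first $t$ actions, and put $W=W_k$. A subject is still enrolled on day $k$ if and only if $W\le X_0$.

**Part 1.** For $\pi\in\Pi_M$, the probability of being enrolled on day $k$ given $X_0=x$ is at most $\min\{1,MF(x)\}$. The unconditional probability is thus at most $g_M$. Under $\pi^*$ it is 1, so $C_M\ge1/g_M$.

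For the other direction, choose $\varphi:\{0,\dots,k\}\to[0,1]$ equal to 1 below a threshold and 0 above it, with $\mathbb E^b\varphi(W)=1/M$. Let $\pi$ ignore the states. It gives each length-$k$ action sequence with $w$ zeros the probability $M2^{-k}\varphi(w)$, and it uses a fair coin on day $k$. Then $\pi\in\Pi_M$ and $\mathbb P^\pi(W\le x)=\min\{1,MF(x)\}$. Consequently,
$$\mathbb E^\pi\eta^W=\mathbb P^\pi(W\le X_0)=g_M.\tag{11}$$

The initial law of patience has mass $(1-\eta)\eta^x$ at $x<k$ and mass $\eta^k$ at $k$. Action 0 maps this vector to $\eta$ times itself. Given the actions, the law of $X_t$ on $\{0,\dots,k\}$ is therefore $\eta^{W_t}$ times the initial law. Under $\pi^*$ it equals the initial law.

Since $\varphi$ is nonincreasing, $\pi$ chooses action 1 with conditional probability at least $1/2$ on each day before $k$. On day $k$ it chooses each action with probability $1/2$. Hence
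$$d_t^\pi\ge\tfrac12\,\mathbb E^\pi\eta^{W_t}\;d_t^{\pi^*}\ge\tfrac12\,g_M\,d_t^{\pi^*},$$
and $C_M\le2/g_M$.

**Part 2.** We use Assouad's argument. Suppose $v,v'$ differ only in coordinate $i$. The two cluster laws differ only through the shared final Bernoulli variable. That variable is informative only if the type is $i$ and some subject is still enrolled. By a union bound conditional on $X_0$, this has probability at most $g_M/d$.

The two Bernoulli laws are at squared Hellinger distance $1-\sqrt{1-4\varepsilon^2}\le4\varepsilon^2$. The two laws of the data are therefore at total variation distance at most $\sqrt{8ng_M\varepsilon^2/d}\le1/2$.

Let $a_i$ be the probability that the learned policy, given type $i$, remains enrolled and takes action 1 on day $k$. It is determined by the learned policy without reference to $v$. Put $\ell_i=1-a_i$ if $v_i=1$, and $\ell_i=a_i$ otherwise. The regret is at least $\varepsilon\bar\ell$, where $\bar\ell=d^{-1}\sum_i\ell_i$.

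The total variation bound gives $\mathbb E_v\ell_i+\mathbb E_{v'}\ell_i\ge1/2$. Averaging over $i$ and $v$ shows that $\mathbb E_v\bar\ell\ge1/4$ for some $v$. Since $0\le\bar\ell\le1$, it follows that $\mathbb P_v(\bar\ell\ge1/8)\ge1/7$.

**Part 3.** Jensen's inequality gives $g_1=\mathbb E^b\eta^W\ge\eta^{k/2}=1/C$, and $g_M$ is nondecreasing in $M$. Put $p=k/\log^2C$, so that $p\ge2\log M>1$. By (11), Hölder's inequality and Hoeffding's lemma,
$$g_M=\mathbb E^b\{M\varphi(W)\eta^W\}\le M^{1/p}\big(\mathbb E^b\eta^{pW}\big)^{1/p}\le\frac1C\exp\Big(\frac{\log M}{p}+\frac{p\log^2C}{2k}\Big)\le\frac eC.\qquad∎$$

### B.2 Markov clusters can be more informative for particular pairs

Let $T=M$. The first action is uniform on $\{1,\dots,M\}$ and is recorded in the state. It selects the one time at which a random outcome is observed. That outcome has law $p$ under $P$ and $q$ under $Q$, where $h^2(p,q)=\delta=M^{-2}$. All other outcomes are deterministic. Every policy gives squared distance $\delta$, so $D_M=\delta$.

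In a Markov cluster, keep the first subject scheduled at each time. Given the first actions, this gives $N$ independent draws from $p$ or $q$, where $N$ is the number of distinct first actions. Since $\mathbb EN=\kappa_MM$, any two Markov clusters are at squared distance at least
$$1-\mathbb E(1-\delta)^N\ge\kappa_MM\delta/2.$$
For large $M$, this exceeds $\Phi(\delta)=\delta(3+\log M)$. The pairwise upper bound in (1) therefore cannot be restricted to Markov clusters in general. A pairwise formula for that subclass remains open, although Theorem 3 settles its minimax regret.
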